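# Online experiment design and data informativity: Competing with an oracle under energy-bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where to measure an unknown function so that the data become informative for a given task as early as possible. The function is linear in $k$ unknown parameters, the measurement points are chosen freely from a known set, and the noise is arbitrary except for a known bound $q$ on its total energy. For every task and every prior set of parameters, we identify a margin $\sigma_*$ such that the shortest online experiment that always succeeds has length between $q/\sigma_*^2$ and $O((k+q/\sigma_*^2)\log^2k)$. For closed convex priors, the lower bound also applies to the worst case of an oracle that designs its experiment knowing the true parameter. We show that the factor $\log^2k$ is unavoidable in general. For cautious optimization without a prior, it disappears: one procedure certifies every accuracy, for every true parameter, within a constant multiple of the oracle's length for that parameter, plus $O(k\log k)$ measurements.

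## I. Introduction

Data are informative for a task if one decision is correct for all models that could have produced them. This tells us when to stop measuring, but not where to measure. An experiment that identifies every parameter equally well can be wasteful, since a task often depends on only a few directions in parameter space. Which directions these are depends on the unknown parameter. Moreover, worst-case noise can misdirect a procedure that designs its experiment from an estimate. We determine the cost of this circularity by comparing online procedures with an *oracle*, which knows the true parameter but must still produce informative data.

*Literature review:* Our starting point is the work of Eising and Cortés [1], [2], which brings data informativity [3] to the optimization of linearly parameterized functions. They ask where new measurements should be taken, and obtain asymptotic convergence for a fixed local measurement pattern under uniformly distributed noise. The question of sample efficiency is left open in [1]. Experiment design within the informativity framework has been studied for the identification of linear systems, see e.g. [4], [5].

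Under stochastic noise, adaptive designs can match an oracle asymptotically [6]–[8], also when several decisions are correct [9]. The finite-sample bounds of [10], [11] for linear models carry a factor logarithmic in the inverse of the smallest optimality gap. Instance-dependent bounds for certified Lipschitz optimization appear in [12], [13]. Closest to our general result is the theory of the decision-estimation coefficient [14], [15]. Our margin is a deterministic relative of that coefficient, and the idea of running the design of an online estimate is shared with [6], [14]. Those methods return a decision that is good with high probability or in expectation. Informativity requires a single decision that is correct for every consistent parameter.

Our proofs use three known tools: the indefinite quadratic forms of $H_\infty$ filtering [16], matrix pessimistic estimators [17], and successive halving [18].

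*Statement of contributions:* Throughout, the model has $k$ linear parameters and the total noise energy is at most $q$. We make three contributions.

First, we characterize the length of the shortest online experiment for an arbitrary task and prior, up to a factor $O(\log^2k)$ and an additive term $O(k\log^2k)$ (Theorem IV.3). The task needs no convexity or continuity. For closed convex priors, the procedure matches the oracle's worst case up to the same terms.

Second, we remove the logarithmic factor for cautious optimization in two settings. Without a prior, we match the oracle *for each true parameter*, for arbitrary continuous basis functions (Theorem V.1). With a closed convex prior of convex functions, we match the oracle's worst case (Theorem V.2). Both hold up to an absolute constant and $O(k\log k)$ additional measurements.

Third, we show that the factor $\log^2k$ is necessary, already for the suboptimization task of [1] with a convex prior (Theorem VI.1). In the same example, every experiment fixed in advance loses a factor of order $k$.

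## II. Problem statement

Let¹ $\mathcal S\subseteq\mathbb R^n$ be nonempty and compact, and let $b:\mathcal S\to\mathbb R^k$, with $k\ge2$, collect continuous basis functions. For $\gamma\in\mathbb R^k$, write
$$\phi^\gamma(z):=\gamma^\top b(z),\qquad v(\gamma):=\min_{z\in\mathcal S}\phi^\gamma(z).$$
The true parameter $\hat\gamma$ is unknown. Measuring at a point $x_t$ of a compact set $\mathcal X$ returns
$$y_t=B(x_t)^\top\hat\gamma+w_t ,$$
where $B:\mathcal X\to\mathbb R^{k\times p}$ is known and continuous, and the columns of all the matrices $B(x)$ together span $\mathbb R^k$. Measurements of function values correspond to $B=b$.

> ¹ For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. For $M\succeq0$ we write $\|u\|_M^2:=u^\top Mu$, and $\|\cdot\|$ is the Euclidean norm. The standard basis vectors are $e_i$, and $\mathbf 1$ is their sum. We set $q/0=\infty$ and $q/\infty=0$. Constants hidden by $O(\cdot)$ are absolute.

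**Assumption 1 (Prior and noise model).** *A set $\Gamma_0\subseteq\mathbb R^k$ and a number $q>0$ are known such that $\hat\gamma\in\Gamma_0$ and $\sum_t\|w_t\|^2\le q$.*

After $T$ measurements, the consistent parameters form the set
$$\Gamma:=\Big\{\gamma\in\Gamma_0\ \Big|\ \sum_{t=1}^T\|y_t-B(x_t)^\top\gamma\|^2\le q\Big\}.$$
We call this sum the *residual energy* of $\gamma$. The set $\Gamma$ contains $\hat\gamma$ and can only shrink as data are added.

A *task* is a nonempty family of sets $\mathcal A_d\subseteq\mathbb R^k$, where $\mathcal A_d$ consists of the parameters for which the decision $d$ is correct. The data are *informative* if $\Gamma\subseteq\mathcal A_d$ for some $d$. Two tasks are of particular interest:

- *$\delta$-suboptimization* [1] has decisions $z\in\mathcal S$ and $\mathcal A_z=\{\gamma\mid\phi^\gamma(z)\le\delta\}$;
- *$\varepsilon$-optimization* has decisions $(z,\delta)\in\mathcal S\times\mathbb R$ and $\mathcal A_{(z,\delta)}=\{\gamma\mid\phi^\gamma(z)\le\delta\le v(\gamma)+\varepsilon\}$.

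Let $\phi^+(z;\Gamma):=\sup_{\gamma\in\Gamma}\phi^\gamma(z)$. The data are informative for $\varepsilon$-optimization if and only if
$$G(\Gamma):=\min_{z\in\mathcal S}\phi^+(z;\Gamma)-\inf_{\gamma\in\Gamma}v(\gamma)\le\varepsilon .$$
In words, the data prove that the cautious bound of [1] is within $\varepsilon$ of the true minimum. Other tasks include deciding whether $\phi^{\hat\gamma}$ is convex, or finding a stabilizing controller when the measurements are freely chosen one-step transitions of a system.

A *procedure* of length $T\ge1$ selects each $x_t$ as a function of $y_1,\dots,y_{t-1}$. It *succeeds at* $\hat\gamma$ if it yields informative data for every admissible noise sequence. Let $T_{\rm or}(\hat\gamma)$ be the least length of a procedure that succeeds at $\hat\gamma$, and let $T_{\rm on}$ be the least length of one that succeeds at all $\hat\gamma\in\Gamma_0$. The former procedure may be tailored to $\hat\gamma$, and so represents the oracle.

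**Problem 1 (Shortest informative experiments).** Under Assumption 1,

(a) (Arbitrary tasks) determine $T_{\rm on}$;

(b) (Cautious optimization) find one procedure for $\varepsilon$-optimization whose length is comparable to $T_{\rm or}(\hat\gamma)$ for every $\hat\gamma$;

(c) (Limitations) determine which losses relative to the oracle are unavoidable.

To state the answers, define
$$P(x):=B(x)B(x)^\top,\qquad \mathcal M:=\operatorname{conv}\{P(x)\mid x\in\mathcal X\}.$$
The set $\mathcal M$ is compact, and we call its elements *designs*. A design $M$ *certifies the radius* $\sigma\ge0$ *at* $\gamma\in\mathbb R^k$ if
$$\{\gamma'\in\Gamma_0\mid\|\gamma'-\gamma\|_M\le\sigma\}\subseteq\mathcal A_d\quad\text{for some }d .$$
The *margin* $\sigma(\gamma)$ is the supremum of the radii certified at $\gamma$ by some design, and is zero if there are none. With $\mathcal K$ the closed convex hull of $\Gamma_0$, let
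$$\sigma_*:=\inf_{\gamma\in\mathcal K}\sigma(\gamma).$$

## III. Tracking a parameter-dependent design

This section develops the procedure on which our upper bounds rest. We begin with a fixed set of points that excites all directions. The exchange argument below is standard in optimal design, cf. [19].

**Lemma III.1 (Initial measurement pattern).** *There are $\xi_1,\dots,\xi_{2k-1}\in\mathcal X$ such that $V_0:=\sum_iP(\xi_i)$ is positive definite and $P(x)\preceq V_0$ for all $x\in\mathcal X$.*

*Proof.* Let $\mathcal U:=\{B(x)u\mid x\in\mathcal X,\ \|u\|\le1\}$. Choose $2k-1$ vectors $a_i=B(\xi_i)u_i$ in $\mathcal U$ to maximize the determinant of $A:=\sum_ia_ia_i^\top$. This determinant is positive because $\mathcal U$ spans $\mathbb R^k$.

Take any $a_{2k}\in\mathcal U$ and put $A':=A+a_{2k}a_{2k}^\top$. The $2k$ numbers $a_i^\top(A')^{-1}a_i$ sum to $k$, so one of them is at most $1/2$. Deleting that vector leaves a determinant of at least
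$$\tfrac12\det A'=\tfrac12\big(1+a_{2k}^\top A^{-1}a_{2k}\big)\det A .$$
Maximality gives $a_{2k}^\top A^{-1}a_{2k}\le1$. Hence $B(x)^\top A^{-1}B(x)\preceq I$, and so $P(x)\preceq A\preceq V_0$. ∎

After a linear change of the parameter, we assume that $V_0=I$. Then $0\preceq M\preceq I$ for all designs. Define
$$\ell:=\lceil\ln k\rceil+1,\qquad m:=(2k-1)\ell .$$

The *tracking procedure* first measures $\ell$ times at each $\xi_i$. Each subsequent step $t=1,2,\dots$ produces an estimate $\gamma_t$, a design $M_t$ and one measurement, whose location we now denote by $x_t$. Let $R_t(\gamma)$ be the residual energy of the first $m+t$ measurements, and put
$$Q_t(\gamma):=R_t(\gamma)-\frac13\sum_{i=1}^t\|\gamma-\gamma_i\|_{M_i}^2,\qquad D_t:=\sum_{i=1}^t\Big(\frac13M_i-P(x_i)\Big).$$
Step $t$ consists of the following:

1. Let $\gamma_t$ minimize $Q_{t-1}$ over $\mathcal K$.
2. Select any $M_t\in\mathcal M$, possibly depending on $\gamma_t$ and the past.
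3. Measure at a minimizer $x_t$ of $x\mapsto\operatorname{tr}\exp\big(D_{t-1}+\frac13M_t-P(x)\big)$.

The estimate is that of a constrained $H_\infty$ filter. The choice of $x_t$ keeps this filter feasible, whichever designs are selected.

**Theorem III.2 (Tracking inequality).** *The tracking procedure is well defined. For all measured values, all $N\ge1$ and all $\gamma\in\mathcal K$,*
$$\sum_{t=1}^N\|\gamma-\gamma_t\|_{M_t}^2\le3R_N(\gamma).\tag{1}$$

*Proof.* We show by induction that $\operatorname{tr}e^{D_t}\le k$ and that $Q_t\ge0$ on $\mathcal K$. Both hold for $t=0$. Assume that they hold for $t-1$.

Then $D_{t-1}\preceq(\ln k)I$. The quadratic part of $Q_{t-1}$ therefore has matrix $\ell I-D_{t-1}\succeq I$, so $\gamma_t$ exists. Its optimality over the convex set $\mathcal K$ gives
$$Q_{t-1}(\gamma)\ge Q_{t-1}(\gamma_t)+\|\gamma-\gamma_t\|^2\quad\text{for all }\gamma\in\mathcal K .$$
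Since $R_t\ge R_{t-1}$ and $M_t\preceq I$, we obtain
$$Q_t(\gamma)\ge Q_{t-1}(\gamma)-\tfrac13\|\gamma-\gamma_t\|^2_{M_t}\ge Q_{t-1}(\gamma_t)\ge0 .$$

Next, write $M_t=\sum_j\lambda_jP_j$ as a convex combination of matrices of the form $P(x)$, and let $Z_j:=\frac13M_t-P_j\preceq\frac13I$. Using $P_j^2\preceq P_j$, we have
$$\sum_j\lambda_jZ_j=-\tfrac23M_t,\qquad \sum_j\lambda_jZ_j^2=\sum_j\lambda_jP_j^2-\tfrac59M_t^2\preceq M_t .$$
Since $e^s\le1+s+\frac23s^2$ for $s\le\frac13$, it follows that $\sum_j\lambda_je^{Z_j}\preceq I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{D+Z}\le\operatorname{tr}(e^De^Z)$ for symmetric $D$ and $Z$. It yields
$$\sum_j\lambda_j\operatorname{tr}e^{D_{t-1}+Z_j}\le\operatorname{tr}e^{D_{t-1}}\le k .$$
By the choice of $x_t$, we conclude that $\operatorname{tr}e^{D_t}\le k$. This completes the induction, and (1) is the statement $Q_N\ge0$. ∎

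We record two consequences, both due to convexity of the squared norm.

**Corollary III.3 (Constant designs and repeated measurements).** *Let $\gamma\in\mathcal K$.*

*(i) If $M_t=M$ for all $t$, then the mean $\tilde\gamma$ of $\gamma_1,\dots,\gamma_N$ satisfies $\|\gamma-\tilde\gamma\|_M^2\le3R_N(\gamma)/N$.*

*(ii) If each measurement is replaced by the mean of $s$ measurements at the same point, then (1) holds with right-hand side $3E/s$, where $E$ is the residual energy of $\gamma$ on all $s(m+N)$ measurements.*

## IV. Shortest experiments for arbitrary tasks

This section addresses Problem 1(a). We first show that the margin describes the oracle, and then that an online procedure nearly attains it.

### A. The margin and the oracle

**Lemma IV.1 (Length and margin).** *We have $T_{\rm on}\ge q/\sigma_*^2$ and, for every $\hat\gamma\in\Gamma_0$,*
$$\frac{q}{\sigma(\hat\gamma)^2}\le T_{\rm or}(\hat\gamma)\le m+1+\frac{12q}{\sigma(\hat\gamma)^2}.$$

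*Proof.* Fix $\gamma\in\mathcal K$ and give a procedure of length $T$ the values $y_t=B(x_t)^\top\gamma$. With $M:=\frac1T\sum_tP(x_t)\in\mathcal M$, the result is
$$\Gamma=\{\gamma'\in\Gamma_0\mid\|\gamma'-\gamma\|^2_M\le q/T\}.$$
If $\gamma\in\Gamma_0$ and the procedure succeeds at $\gamma$, this shows that $\sigma(\gamma)^2\ge q/T$.

Now suppose that the procedure succeeds on all of $\Gamma_0$. If $\Gamma$ is nonempty, the data arise from any of its elements with admissible noise, and so they are informative. If $\Gamma$ is empty, it lies in every $\mathcal A_d$. In both cases $\sigma(\gamma)^2\ge q/T$, which proves the bound on $T_{\rm on}$.

For the upper bound, we may assume that $\sigma(\hat\gamma)>0$. Let $N:=\lfloor12q/\sigma(\hat\gamma)^2\rfloor+1$, and let $M$ certify the radius $\sqrt{12q/N}$ at $\hat\gamma$. Track $M$ for $N$ steps. By Corollary III.3(i), any two elements of $\Gamma$ are within $2\sqrt{3q/N}$ of each other in $\|\cdot\|_M$. Since $\hat\gamma\in\Gamma$, the data are informative. ∎

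### B. From many estimates to one decision

Suppose that $M_t$ is the design that the oracle would use at $\gamma_t$. For large $N$, (1) shows that each consistent parameter is close to most of the estimates, in their respective designs. This does not yet give informativity, because the exceptional estimates differ from one parameter to another. The next result isolates one estimate that is close to all consistent parameters. Let $J:=\lceil\log_2m\rceil$.

**Theorem IV.2 (An estimate certified in its own design).** *Let $M(\cdot):\mathcal K\to\mathcal M$ be any map and $\tau\ge1$ an integer. There is a procedure of length at most $(J+4)(m+\tau)$ that returns $\gamma^\circ\in\mathcal K$ with*
$$\|\gamma-\gamma^\circ\|^2_{M(\gamma^\circ)}\le\frac{18(J+1)q}{\tau}\quad\text{for all }\gamma\in\Gamma .$$

*Proof.* The procedure has rounds $0,\dots,J$. Each is a fresh run of the tracking procedure on its own data.

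In round $0$, take $N:=2^J$ steps with $M_t=M(\gamma_t)$, repeating each measurement $s:=\lceil\tau/N\rceil$ times. Since $m\le N<2m$, this uses $s(m+N)\le2\tau+4m$ measurements. From now on, $\gamma_t$ and $M_t$ refer to this round.

We construct index sets $I_0:=\{1,\dots,N\}\supset I_1\supset\dots\supset I_J$, and write
$$\bar M_j:=\frac1{|I_j|}\sum_{t\in I_j}M_t,\qquad \rho_j(\gamma):=\Big(\frac1{|I_j|}\sum_{t\in I_j}\|\gamma-\gamma_t\|_{M_t}^2\Big)^{1/2}.$$
In round $j\ge1$, track the constant design $\bar M_{j-1}$ for $\tau$ steps, and let $\tilde\gamma_j$ be the mean estimate. Let $I_j$ be the half of $I_{j-1}$ with the smallest values of $\|\tilde\gamma_j-\gamma_t\|_{M_t}$. The set $I_J$ has one element, and we return its estimate as $\gamma^\circ$. The total length is at most $2\tau+4m+J(m+\tau)$.

Fix $\gamma\in\Gamma$ and let $E_j$ be its residual energy in round $j$, so that $\sum_jE_j\le q$. Put $a_j:=\sqrt{3E_j/\tau}$. Corollary III.3 gives
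$$\rho_0(\gamma)\le a_0,\qquad\|\gamma-\tilde\gamma_j\|_{\bar M_{j-1}}\le a_j .$$
By the triangle inequality, $|\rho_j(\gamma)-\rho_j(\gamma')|\le\|\gamma-\gamma'\|_{\bar M_j}$ for all $\gamma'$. By construction, $\bar M_j\preceq2\bar M_{j-1}$ and $\rho_j(\tilde\gamma_j)\le\rho_{j-1}(\tilde\gamma_j)$. Therefore
$$\rho_j(\gamma)\le\rho_j(\tilde\gamma_j)+\sqrt2\,a_j\le\rho_{j-1}(\tilde\gamma_j)+\sqrt2\,a_j\le\rho_{j-1}(\gamma)+(1+\sqrt2)\,a_j .$$
Summing and applying the Cauchy–Schwarz inequality yields
$$\rho_J(\gamma)^2\le(1+\sqrt2)^2\Big(\sum_{j=0}^Ja_j\Big)^2\le3(1+\sqrt2)^2\,\frac{(J+1)q}{\tau}.$$
The claim follows from $\rho_J(\gamma)=\|\gamma-\gamma^\circ\|_{M(\gamma^\circ)}$ and $3(1+\sqrt2)^2<18$. ∎

We can now state the main result.

**Theorem IV.3 (Length of the shortest online experiment).** *Under Assumption 1, for every task and every prior,*
$$\frac q{\sigma_*^2}\ \le\ T_{\rm on}\ \le\ (J+4)\Big(m+1+\frac{18(J+1)q}{\sigma_*^2}\Big)=O\Big(\Big(k+\frac q{\sigma_*^2}\Big)\log^2k\Big).$$
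*If $\Gamma_0$ is closed and convex, then*
$$T_{\rm on}=O\Big(\Big(k+\sup_{\hat\gamma\in\Gamma_0}T_{\rm or}(\hat\gamma)\Big)\log^2k\Big).$$

*Proof.* The lower bound is in Lemma IV.1. For the upper bound, assume that $\sigma_*>0$ and let $\tau:=\lfloor18(J+1)q/\sigma_*^2\rfloor+1$. Then $\sigma:=\sqrt{18(J+1)q/\tau}<\sigma_*$, so at each $\gamma\in\mathcal K$ some design $M(\gamma)$ certifies the radius $\sigma$. Theorem IV.2, applied to this map, gives informative data.

If $\Gamma_0$ is closed and convex, then $\mathcal K=\Gamma_0$, and Lemma IV.1 gives $q/\sigma_*^2\le\sup_{\hat\gamma}T_{\rm or}(\hat\gamma)$. ∎

**Remark IV.4 (Persistent noise).** A bound $\eta$ on the root mean square of the noise over a horizon $T$ corresponds to $q=\eta^2T$. For an absolute constant $C$ and $T\ge Ck\log^2k$, Theorem IV.3 then says that $\eta\le\sigma_*$ is necessary and that $\eta\le\sigma_*/(C\log k)$ is sufficient. Sufficiency also covers energy bounds per batch, as in the simulations of [1], since these imply a total bound. Our lower bounds concern the total-energy model only. •

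**Remark IV.5 (The price of certainty).** Suppose that each $M_t$ certifies a radius $\sigma>0$ at $\gamma_t$, and take $N\ge3q/(\alpha\sigma^2)$ tracking steps. By (1) and Markov's inequality, the decision of a uniformly random step is correct with probability at least $1-\alpha$. The factor $\log^2k$ thus comes from requiring one decision that is correct on all of $\Gamma$. •

## V. Online cautious optimization

We turn to Problem 1(b), and write $\sigma_\varepsilon(\gamma)$ for the margin of $\varepsilon$-optimization. Here the halving rounds can be omitted.

### A. Matching the oracle at every parameter

An estimate may be much harder to optimize than the true parameter, for instance because its function has many near-minimizers. We therefore let each estimate set its own accuracy. Define
$$r_t:=\sqrt{6q/t},\qquad\Delta_t(z):=\phi^{\gamma_t}(z)-v(\gamma_t).$$
In step $t$ of the tracking procedure, choose $(\varepsilon_t,M_t)\in\mathbb R_{\ge0}\times\mathcal M$ with $\varepsilon_t$ minimal subject to
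$$(5r_t)^2\,b(z)b(z)^\top\preceq\big(\varepsilon_t+\Delta_t(z)\big)^2M_t\quad\text{for all }z\in\mathcal S .\tag{2}$$
The constraint is closed, and the design $I/(2k-1)$ satisfies it for large $\varepsilon_t$. Hence the minimum is attained. This rule uses neither a target accuracy nor a horizon.

**Theorem V.1 (Instance optimality).** *Let Assumption 1 hold with $\Gamma_0=\mathbb R^k$, and run the tracking procedure with the rule (2). For every $\hat\gamma$, every admissible noise sequence and every $\varepsilon>0$, we have $G(\Gamma)\le\varepsilon$ whenever the number of measurements satisfies*
$$T\ge m+2+\frac{900\,q}{\sigma_\varepsilon(\hat\gamma)^2}.$$
*In particular, $T\ge m+2+900\,T_{\rm or}(\hat\gamma)$ suffices.*

*Proof.* Let $t_0:=\lfloor294q/\sigma_\varepsilon(\hat\gamma)^2\rfloor+1$. Then $7r_t<\sigma_\varepsilon(\hat\gamma)$ for $t\ge t_0$, and at least $3t_0-1$ steps have been taken. Let $\hat z$ minimize $\phi^{\hat\gamma}$, and write $\hat v:=v(\hat\gamma)$ and $\hat\Delta:=\phi^{\hat\gamma}-\hat v$.

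Fix $\gamma\in\Gamma$. By (1), the numbers $\|\gamma-\gamma_t\|^2_{M_t}+\|\hat\gamma-\gamma_t\|^2_{M_t}$ sum to at most $6q$. On the other hand,
$$\sum_{t=t_0}^{3t_0-1}r_t^2\ge6q\ln3>6q .$$
Hence there is $t\ge t_0$ at which both distances are at most $r_t$. For this $t$, for $\gamma'\in\{\gamma,\hat\gamma\}$ and for all $z\in\mathcal S$, (2) gives
$$|\phi^{\gamma'}(z)-\phi^{\gamma_t}(z)|\le\tfrac15\big(\varepsilon_t+\Delta_t(z)\big).\tag{3}$$
Equivalently,
$$\tfrac45\Delta_t(z)-\tfrac15\varepsilon_t\le\phi^{\gamma'}(z)-v(\gamma_t)\le\tfrac65\Delta_t(z)+\tfrac15\varepsilon_t .$$
Minimizing over $z$ gives the first of the following bounds, and substituting it back gives the other two:
$$|v(\gamma')-v(\gamma_t)|\le\tfrac15\varepsilon_t,\qquad\hat\Delta\le\tfrac65\Delta_t+\tfrac25\varepsilon_t,\qquad\Delta_t(\hat z)\le\tfrac12\varepsilon_t .\tag{4}$$

We next show that $\varepsilon_t\le\varepsilon$. Some design $\hat M$ certifies the radius $7r_t$ at $\hat\gamma$, with a decision $(z',\delta)$. Since this decision is correct for $\hat\gamma$, we have $\delta\ge\hat v$. Thus $v(\hat\gamma\pm u)\ge\hat v-\varepsilon$ whenever $\|u\|_{\hat M}\le7r_t$, that is, $|u^\top b(z)|\le\varepsilon+\hat\Delta(z)$ for all $z$. By homogeneity,
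$$(7r_t)^2\,b(z)b(z)^\top\preceq\big(\varepsilon+\hat\Delta(z)\big)^2\hat M .$$
From (4), we have $\frac57(\varepsilon+\hat\Delta)\le\frac17(5\varepsilon+2\varepsilon_t)+\Delta_t$. The pair $\big(\frac17(5\varepsilon+2\varepsilon_t),\hat M\big)$ is therefore feasible for (2). Minimality gives $7\varepsilon_t\le5\varepsilon+2\varepsilon_t$, so $\varepsilon_t\le\varepsilon$.

Finally, (3) and (4) yield
$$\phi^\gamma(\hat z)\le\hat v+\tfrac25\big(\varepsilon_t+\Delta_t(\hat z)\big)\le\hat v+\tfrac35\varepsilon,\qquad v(\gamma)\ge\hat v-\tfrac25\varepsilon .$$
The resulting bounds do not involve $t$, and they hold for every $\gamma\in\Gamma$. Hence $G(\Gamma)\le\varepsilon$. ∎

As in [1], the bounds $\min_z\phi^+(z;\Gamma)$ are valid and nonincreasing throughout the run.

### B. Convex functions with a prior

The online method of [1] starts from an ellipsoid of parameters whose functions are all convex. For such priors, the shortest experiment is determined up to a factor of six and the initial measurements.

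**Theorem V.2 (Convex priors of convex functions).** *Let Assumption 1 hold with $\Gamma_0$ closed and convex. Suppose that $\mathcal S$ is convex and that $\phi^\gamma$ is convex for all $\gamma\in\Gamma_0$. Then, for $\varepsilon$-optimization,*
$$\frac q{\sigma_*^2}\le\sup_{\hat\gamma\in\Gamma_0}T_{\rm or}(\hat\gamma)\le T_{\rm on}\le m+1+\frac{6q}{\sigma_*^2}.$$

*Proof.* By Lemma IV.1, only the last inequality needs proof, and we may assume that $\sigma_*>0$. Take $N:=\lfloor6q/\sigma_*^2\rfloor+1$ tracking steps, with $M_t$ certifying the radius $\sqrt{6q/N}$ at $\gamma_t$.

Let $\gamma,\gamma'\in\Gamma$. By (1), there is $t$ with
$$\|\gamma-\gamma_t\|^2_{M_t}+\|\gamma'-\gamma_t\|^2_{M_t}\le6q/N .$$
The two parameters thus share a correct decision, so $|v(\gamma)-v(\gamma')|\le\varepsilon$.

The sets $\Gamma$ and $\mathcal S$ are compact and convex, and $\phi^\gamma(z)$ is continuous, linear in $\gamma$ and convex in $z$. The minimax theorem [20] gives $\min_z\phi^+(z;\Gamma)=\max_{\gamma\in\Gamma}v(\gamma)$. Hence $G(\Gamma)\le\varepsilon$. ∎

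## VI. Examples and lower bounds

We first resolve Problem 1(c). In the next two results,
$$\mathcal X=\mathcal S=\{1,\dots,k\},\qquad B(i)=b(i)=e_i,$$
and the task is either $1$-suboptimization or $1$-optimization. Let $T_i$ be the number of measurements taken at the point $i$. For both tasks, the data are not informative if
$$v(\hat\gamma)=0\quad\text{and}\quad\phi^+(i;\Gamma)\ge2\ \text{ for all }i.\tag{5}$$

**Theorem VI.1 (The logarithmic factor is necessary).** *Let $k\ge8$ and $\Gamma_0=\{\gamma\in\mathbb R^k_{\ge0}\mid\mathbf 1^\top\gamma\le k/2\}$. Then $\sigma_*\ge1/2$ and $T_{\rm or}(\hat\gamma)\le\lceil16q\rceil$ for all $\hat\gamma\in\Gamma_0$, whereas*
$$T_{\rm on}>\max\Big\{\frac{q\ln^2k}{102},\ \frac k4-1\Big\}.$$
*A procedure that fixes its points in advance and succeeds on $\Gamma_0$ has length greater than $qk/32$.*

*Proof.* Each $\hat\gamma\in\Gamma_0$ has an entry $\hat\gamma_i\le1/2$, and the design $e_ie_i^\top$ certifies the radius $1/2$ there. After $\lceil16q\rceil$ measurements at $i$, the $i$th entries of any two consistent parameters differ by at most $1/2$. This proves the first two claims.

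For the lower bounds, we construct $\hat\gamma\in[0,2]^k$ and let $\gamma^{(i)}$ be $\hat\gamma$ with its $i$th entry replaced by $2$. Condition (5) holds if $\hat\gamma$ has a zero entry and $\hat\gamma,\gamma^{(1)},\dots,\gamma^{(k)}\in\Gamma$.

Consider a procedure of length $T\le q\ln^2k/102$. We make each point look slowly worse as it is measured. Let $a:=4/\ln k$, $h(0):=0$, and
$$h(j):=\min\Big\{2,\ a\max\Big\{0,\ln\frac{jk}{8T}\Big\}\Big\}\quad\text{for }j\ge1 .$$
Answer the $j$th measurement at any point with $h(j)$, and set $\hat\gamma_i:=h(T_i)$ at the end. Fewer than $k/8$ points have $T_i>8T/k$. Hence $\hat\gamma$ has a zero entry and $\mathbf 1^\top\hat\gamma\le k/4$, so $\hat\gamma$ and all $\gamma^{(i)}$ lie in $\Gamma_0$.

The residual energy of $\hat\gamma$ is at most
$$a^2\sum_i\sum_{j=1}^{T_i}\ln^2\frac{T_i}j\le a^2T\int_0^1\ln^2u\,du=\frac{32T}{\ln^2k}.$$
If $\gamma^{(i)}\ne\hat\gamma$, then $h(T_i)<2$, and so $T_i<8T/\sqrt k$. The point $i$ then contributes at most $4T_i<32T/\sqrt k$ to the residual energy of $\gamma^{(i)}$. Since $\ln^2k\le16e^{-2}\sqrt k$, all these parameters have residual energy at most
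$$\frac{32T}{\ln^2k}+\frac{32T}{\sqrt k}\le\frac{102T}{\ln^2k}\le q .$$
The answers thus arise from $\hat\gamma$ with admissible noise, and (5) holds.

If $T\le k/4-1$, answer $2$ every time. Let $\hat\gamma$ equal $2$ at the measured points and $0$ elsewhere. Then $\hat\gamma$ and all $\gamma^{(i)}$ lie in $\Gamma_0$ and have zero residual energy.

Lastly, suppose that the $T_i$ are fixed in advance and that $T\le qk/32$. Let $\hat\gamma_i=2$ if $T_i>8T/k$ and $\hat\gamma_i=0$ otherwise, and take zero noise. Each $\gamma^{(i)}$ lies in $\Gamma_0$ and has residual energy at most $32T/k\le q$. ∎

For $q\ge k$, this example attains the upper bound of Theorem IV.3 up to an absolute constant. The next one shows that Theorem V.1 does not extend to all convex priors.

**Proposition VI.2 (A prior can prevent instance optimality).** *Let $\Gamma_0$ be the convex hull of the points $2(\mathbf 1-e_i)$. Every procedure of length $T\le q(k-1)/4$ fails at some $\hat\gamma\in\Gamma_0$ with $\sigma(\hat\gamma)\ge1$.*

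*Proof.* The design $e_ie_i^\top$ certifies the radius $1$ at $2(\mathbf 1-e_i)$. Answer $2$ every time. The two least measured points $i$ and $j$ satisfy $T_i,T_j\le T/(k-1)$. Both $2(\mathbf 1-e_i)$ and $2(\mathbf 1-e_j)$ therefore have residual energy at most $q$, and (5) holds with either as $\hat\gamma$. ∎

We close with an explicit rate obtained from Theorem V.1.

**Example VI.3 (Quadratic growth).** Let $\mathcal X=\mathcal S$, $B=b$ and $\Gamma_0=\mathbb R^k$. In the coordinates with $V_0=I$, suppose that
$$\phi^{\hat\gamma}(z)-\hat v\ge\mu\|b(z)-b(\hat z)\|^2\quad\text{for all }z\in\mathcal S .$$
Such a $\mu>0$ exists if $b$ is Lipschitz and $\phi^{\hat\gamma}$ is strongly convex on a convex set $\mathcal S$. Consider the design
$$M=\tfrac12P(\hat z)+\tfrac1{2(2k-1)}I .$$
If $\|u\|_M\le\sigma$, then $|u^\top b(\hat z)|\le\sqrt2\sigma$ and $\|u\|\le2\sqrt k\,\sigma$. Completing the square gives
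$$\phi^{\hat\gamma+u}(\hat z)\le\hat v+\sqrt2\sigma,\qquad v(\hat\gamma+u)\ge\hat v-\sqrt2\sigma-k\sigma^2/\mu .$$
Thus $\sigma_\varepsilon(\hat\gamma)\ge\sigma$ for $\varepsilon=2\sqrt2\sigma+k\sigma^2/\mu$. Taking $\sigma=30\sqrt{q/N}$, we find that after $m+2+N$ measurements,
$$G(\Gamma)\le85\sqrt{\frac qN}+\frac{900\,kq}{\mu N}.$$
The leading term does not depend on the number of basis functions. •

## VII. Conclusions

We have characterized the shortest informative online experiment for linearly parameterized models under energy-bounded noise, up to a factor $O(\log^2k)$ and an additive term $O(k\log^2k)$. For closed convex priors, this factor is the cost of not knowing the true parameter when designing the experiment, and its order cannot be improved in general. For cautious optimization without a prior, the cost at every parameter is an absolute constant, plus $O(k\log k)$ initial measurements.

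Several questions remain. Our procedures solve a design problem at each estimate, and we have counted measurements rather than computation. They may also measure anywhere in $\mathcal X$, so restricting them to local or certifiably safe points is a natural next step. Other directions are matrix-valued noise bounds and data taken along a single trajectory, where the available designs themselves depend on the unknown system.
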